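\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp size conditions for Zalik's theorem in several variables and an application to sampled Gabor phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several uniqueness results for sampled Gabor phase retrieval rest on Zalik's theorem, by which the Gaussians centred at the points of $X \subset \bbR$ are complete on a compact interval exactly when $\sum \abs{x}^{-1}$ diverges. We determine which size conditions force completeness on all compact sets in dimension $d \geq 2$. For a uniformly discrete set with counting function $n$, it suffices that $\int^\infty (n(r)/r^d)^2 \dd r/r$ diverges, and no weaker lower bound on $n$ suffices. The classical results for general sets of this kind require positive density, and the expected condition $\sum \abs{x}^{-d} = \infty$ turns out to be insufficient. The proof rests on a sharp packing estimate for the real zeros, in an interior cone, of bounded holomorphic functions in a tube. For window positions satisfying our condition, we then characterise the sets of frequencies at which Gabor magnitudes determine every function in $L^p(K)$, $K$ compact, up to global phase. In particular, $d+2$ suitable frequencies work for all $K$.
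\end{abstract}

\section{Introduction}

Let $\phi(t) := 2^{d/4} \rme^{-\pi \abs{t}^2}$, let $K \subset \bbR^d$ be compact and let $p \in [1,\infty]$. The \emph{Gabor transform} of $f \in L^p(K)$ is
\[
    \calG f(x,\omega) := \int_{K} f(t) \phi(t-x) \rme^{-2\pi\rmi t \cdot \omega} \dd t, \qquad x,\omega \in \bbR^d.
\]
Sampled Gabor phase retrieval asks whether the values of $\abs{\calG f}$ on a given set, here a product $X \times \Omega$, determine $f$ up to a unimodular constant.

Let first $d = 1$ and $K = [-B,B]$. Extending work of Grohs and Liehr \cite{GL}, Wellershoff \cite{W} proved uniqueness for every $p$ under two hypotheses: $\Omega$ is uniformly discrete with lower uniform density above $4B$, and $\sum_{x \in X \setminus \{0\}} \abs{x}^{-1} = \infty$. The second hypothesis comes from a theorem of M\"untz--Sz\'asz type by Zalik \cite{Z}. Let us call $X \subset \bbR^d$ a \emph{Zalik set} if the translates $\phi(\cdot - x)$, $x \in X$, are complete in $C(K)$ for every compact $K$. On the line, the divergence of the above series characterises the countable Zalik sets.

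In imaging, one has $d \geq 2$, and the scan positions $X$ need not form a grid. Grohs, Liehr and Shafkulovska \cite{GLS} treat the cases in which $X$ is a semigroup spanning $\bbR^d$ or a Cartesian power of a one-dimensional Zalik set. For scattered positions, one meets the M\"untz problem in several variables, which goes back to Korevaar and Hellerstein \cite{KH}; see also \cite{Bl,He,Kr}. Write $n_X(r)$ for the number of points of $X$ of norm at most $r$. The strongest earlier size condition we know for arbitrary uniformly discrete sets is that of Ronkin \cite{R} and Berndtsson \cite{Be}, namely $\limsup n_X(r)/r^d > 0$. It excludes all sets of density zero, whereas the one-dimensional threshold lies among such sets. Our first two theorems locate the threshold in every dimension $d \geq 2$.

\begin{theorem}\label{thm:simple}
    Let $d \geq 2$. Each of the following conditions implies that $X \subset \bbR^d$ is a Zalik set.
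    \begin{enumerate}
        \item $X$ is uniformly discrete and
        \[
            \int_1^\infty \left( \frac{n_X(r)}{r^d} \right)^2 \frac{\dd r}{r} = \infty.
        \]
        \item There is a positive nondecreasing function $\ell$ such that $\dist(x,X) \leq \ell(\abs{x})$ for all $x \in \bbR^d$ of large norm and
        \[
            \int_1^\infty \frac{\dd r}{r \, \ell(r)^2} = \infty.
        \]
        \item $\sum_{x \in X} (1+\abs{x})^{-d} = \infty$, and the mutual distances of the radial segments $\{x + t x/\abs{x} : 0 \leq t \leq \log(2+\abs{x})\}$, $x \in X \setminus \{0\}$, have a positive lower bound.
    \end{enumerate}
\end{theorem}

For $d = 1$, the first two statements hold without the squares. In higher dimensions, the squares cannot be removed.

\begin{theorem}\label{thm:counter}
    Let $d \geq 2$ and let $Q \subset \bbR^d$ be an open ball. Let $N$ and $\ell$ be positive nondecreasing functions with
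    \[
        \int_1^\infty \left( \frac{N(r)}{r^d} \right)^2 \frac{\dd r}{r} < \infty, \qquad \int_1^\infty \frac{\dd r}{r \, \ell(r)^2} < \infty.
    \]
    For every finite nonempty $\Omega \subset \bbR^d$, there are a uniformly discrete set $X$ and a nonzero $f \in C_c^\infty(Q)$ such that $n_X(r) \geq N(r)$ for large $r$, $\dist(x,X) \leq \ell(\abs{x})$ for large $\abs{x}$, and $\calG f = 0$ on $X \times \Omega$. In particular, $X$ is not a Zalik set.
\end{theorem}

Holes of radius $(\log \abs{x})^\gamma$ are therefore always harmless precisely when $\gamma \leq 1/2$, compared with $\gamma \leq 1$ on the line. Taking $N(r) = r^d/\log r$ for large $r$ shows that the obvious analogue $\sum \abs{x}^{-d} = \infty$ of M\"untz's condition is insufficient for uniformly discrete sets. By item~3 of Theorem~\ref{thm:simple}, it can fail only if points line up radially. For integer exponents, the question about this series goes back to Korevaar (see \cite{Ko}). Our construction does not place $X$ in a lattice, and we do not address that question. Nor do we characterise all Zalik sets: our conditions are sharp as conditions on size.

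Both theorems are consequences of a two-parameter packing estimate for real zero sets (Theorem~\ref{thm:main}), which is sharp for all admissible parameters simultaneously (Theorem~\ref{thm:sharp}). It also applies to monomials on the unit cube whose exponents lie in an interior cone.

Once $X$ is a Zalik set, the density hypothesis on $\Omega$ can be replaced by a necessary and sufficient condition.

\begin{theorem}\label{thm:phase}
    Let $d \geq 1$ and $p \in [1,\infty]$. Let $K \subset \bbR^d$ be compact, let $X$ be a Zalik set and let $\Omega \subset \bbR^d$ be nonempty. Then the following are equivalent:
    \begin{enumerate}
        \item Any $f,g \in L^p(K)$ with $\abs{\calG f} = \abs{\calG g}$ on $X \times \Omega$ differ by a unimodular constant factor.
        \item $K \cap (K+a)$ has measure zero for every $a \neq 0$ with $2a \cdot (\Omega - \Omega) \subset \bbZ$.
    \end{enumerate}
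\end{theorem}

For $K = [-B,B]$, item~2 says that $\Omega$ lies in no arithmetic progression of step larger than $1/(4B)$. In any dimension, it holds for all $K$ if $\Omega = \{0,e_1,\dots,e_d,\alpha\}$, where $1,\alpha_1,\dots,\alpha_d$ are rationally independent. Thus these $d+2$ frequencies, together with any set of positions from Theorem~\ref{thm:simple}, determine all compactly supported integrable functions up to global phase.

For finite $\Omega$, Theorem~\ref{thm:counter} shows that the first two conditions of Theorem~\ref{thm:simple} are sharp for phase retrieval as well. Infinite $\Omega$ behave differently: on the line, two positions can then suffice \cite{W2}. The recently constructed uniformly discrete uniqueness sets for all of $L^2(\bbR^d)$ \cite{DGLT} likewise use infinitely many frequencies.

\paragraph{Outline} Section~\ref{sec:prelim} introduces packing numbers and collects estimates for bounded functions in a half-plane, plurisubharmonic functions and Bessel functions. In Section~\ref{sec:main}, we prove the packing estimate and its sharpness, and deduce the three theorems above. The idea of counting real zeros by the mass of the complex zero set near $\bbR^d$ is taken from Berndtsson \cite{Be}. What we add is a bound for this mass on each dyadic scale, whose radial part is summable and whose angular part is square-summable.

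\paragraph{Notation} We write $z \cdot w = \sum z_j w_j$ and $a_+ = \max\{a,0\}$. A set is \emph{uniformly discrete} if the distances between its points have a positive lower bound. The tube over an open convex cone $\Gamma \subset \bbR^d$ is $T_\Gamma := \Gamma + \rmi \bbR^d$. The Laplace transform of a compactly supported function, measure or distribution $\mu$ is
\[
    \calL \mu(z) := \int \rme^{2\pi t \cdot z} \dd \mu(t), \qquad z \in \bbC^d.
\]
The positive constants $c$ and $C$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Zalik sets and packing numbers}

Expanding the square in the Gaussian gives
\begin{equation}\label{eq:gabor}
    \calG f(x,\omega) = \rme^{-\pi \abs{x}^2} \calL(f\phi)(x - \rmi \omega).
\end{equation}
The same computation for measures and the Hahn--Banach theorem show that $X$ is a Zalik set if and only if no nonzero compactly supported complex measure $\mu$ has $\calL \mu = 0$ on $X$. In this language, the one-dimensional result reads as follows.

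\begin{theorem}[{Zalik \cite{Z}; see \cite[Section~2.3]{W} for $C([a,b])$}]\label{thm:zalik}
    Let $X \subset \bbR$ be countable and $a < b$. There is a nonzero measure $\mu$ on $[a,b]$ with $\calL\mu = 0$ on $X$ if and only if $\sum_{x \in X \setminus \{0\}} \abs{x}^{-1} < \infty$.
\end{theorem}

In higher dimensions, radial and angular distances have to be measured separately. For $k \geq 1$, let $A_k := \{x \in \bbR^d : 2^k \leq \abs{x} < 2^{k+1}\}$. A pair $(h,L)$ is \emph{admissible} for $k$ if $0 < h \leq L \leq 2^{k/2}$. A subset of $A_k$ is \emph{$(h,L)$-separated} if any two of its points $x \neq \tilde x$ satisfy
\[
    \bigl\lvert \abs{x} - \abs{\tilde x} \bigr\rvert \geq L \qquad \text{or} \qquad \abs{ \frac{x}{\abs{x}} - \frac{\tilde x}{\abs{\tilde x}} } \geq 2^{-k} h.
\]
Let $P_k(X;h,L)$ be the largest cardinality of an $(h,L)$-separated subset of $X \cap A_k$, and put
\[
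    q_k(X;h,L) := 2^{-kd} h^{d-1} P_k(X;h,L).
\]
This quantity is monotone and subadditive in $X$, and a volume comparison gives $q_k \leq C/L$. The identity
\[
    \abs{x-\tilde x}^2 = (\abs{x} - \abs{\tilde x})^2 + \abs{x}\abs{\tilde x} \abs{ \frac{x}{\abs{x}} - \frac{\tilde x}{\abs{\tilde x}} }^2
\]
shows that $(h,h)$-separated points have distance at least $h$, and that points of $A_k$ at distance at least $3h$ are $(h,h)$-separated.

\subsection{Bounded functions in a half-plane}

The next lemma says that the logarithm of the modulus of a bounded function is nearly linear on each scale, with errors that can be summed over the scales.

\begin{lemma}\label{lem:ray}
    Let $\Phi$ be holomorphic in $\{\Re \tau > 0\}$ with $\abs{\Phi} \leq 1$ and $\Phi(1) \neq 0$, and let $v := \log \abs{\Phi}$. For $R \geq 1$, let $\nu(R)$ be the number of zeros $\zeta$ of $\Phi$, with multiplicity, such that $\Re \zeta \geq R/10$ and $\abs{\zeta} \leq 10R$. Put
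    \[
        E(R) := \sup_{t \in \bbR} \left( v\left( \frac{2R}{1-\rmi t} \right) - \frac{2}{1+t^2} \, v(R) \right)_+,
    \]
    with $E(R) := \infty$ if $\Phi(R) = 0$. Then, with an absolute constant $C$,
    \[
        \int_R^{2R} \abs{v(r)} \dd r \leq C R^2 \abs{v(1)} \quad (R \geq 1), \qquad \int_1^\infty \frac{E(R) + \nu(R)}{R^2} \dd R \leq C \abs{v(1)}.
    \]
\end{lemma}

\begin{proof}
    For $\zeta = \alpha + \rmi b$ with $\alpha > 0$, consider the Green function
    \[
        g_\zeta(\tau) := \log \abs{\frac{\tau + \bar\zeta}{\tau - \zeta}} = \frac12 \log \left( 1 + \frac{4\alpha \Re \tau}{\abs{\tau - \zeta}^2} \right).
    \]
    It satisfies $g_\zeta(1) \geq 2\alpha/(1+\abs{\zeta})^2$. By the canonical factorisation \cite[Chapter~II]{G}, $-v$ is the sum of three terms: a nonnegative multiple of $\Re \tau$, the sum of $g_\zeta$ over the zeros of $\Phi$, and an integral of the kernels $\Re \tau/\abs{\tau - \rmi b}^2$ against a positive measure.

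    A zero $\zeta$ is counted by $\nu(R)$ only if $\max\{1,\abs{\zeta}/10\} \leq R \leq 10\alpha$. If such an $R$ exists, then $\zeta$ contributes at most $10/\abs{\zeta} \leq C g_\zeta(1)$ to the integral. This proves the assertion about $\nu$.

    The other two expressions are subadditive and positively homogeneous in $v$, and the assertions are clear for $v = -\Re \tau$. The kernels above are the pointwise limits of $g_{\alpha + \rmi b}/(2\alpha)$ as $\alpha \to 0$. By Fatou's lemma, it is therefore enough to treat $v = -g_\zeta$. We claim that
    \begin{equation}\label{eq:green}
        \int_R^{2R} g_\zeta(r) \dd r \leq \frac{C \alpha R^2}{(R + \abs{\zeta})^2}.
    \end{equation}
    If $\dist(\zeta,[R,2R]) \geq R/2$, this follows from $g_\zeta(r) \leq 2\alpha r/\abs{r-\zeta}^2$. Otherwise, $R/2 < \alpha \leq \abs{\zeta} < 3R$, and it follows from $g_\zeta(r) \leq \log(5R/\abs{r-\alpha})$. The first assertion is a consequence of \eqref{eq:green}.

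    Let $R_0 := \max\{1,\abs{\zeta}/4\}$. Since $E(R) \leq 2 g_\zeta(R)$, summing \eqref{eq:green} over dyadic intervals gives
    \[
        \int_{R_0}^\infty \frac{E(R)}{R^{2}} \dd R \leq \frac{C\alpha}{R_0^{2}} \leq C g_\zeta(1).
    \]
    For $\abs{\tau} \leq \abs{\zeta}/2$, we have $g_\zeta(\tau) = \Re \sum_{n \geq 1} (\zeta^{-n} - (-\bar\zeta)^{-n}) \tau^n/n$. The $n$th coefficient has modulus at most $2\alpha \abs{\zeta}^{-n-1}$, so that
    \[
        \abs{ g_\zeta(\tau) - \frac{2\alpha}{\abs{\zeta}^2} \Re \tau } \leq \frac{4\alpha \abs{\tau}^2}{\abs{\zeta}^3}.
    \]
    The linear term does not contribute to $E$. Hence $E(R) \leq C \alpha R^2/\abs{\zeta}^3$ for $1 \leq R < R_0$. This range is empty unless $\abs{\zeta} > 4$, in which case it contributes at most $C\alpha/\abs{\zeta}^2 \leq C g_\zeta(1)$.
\end{proof}

\subsection{Plurisubharmonic functions}

We use two standard facts. First, a sequence of nonpositive subharmonic functions on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\mathrm{loc}}$ \cite[Theorem~4.1.9]{H}. Secondly, if $G \not\equiv 0$ is holomorphic in the unit ball of $\bbC^d$ and $G(0) = 0$, then Lelong's inequality \cite[Chapter~2]{LG} states that
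\begin{equation}\label{eq:lelong}
    \int_{\abs{z} < 1} \Delta \log \abs{G} \geq c_d > 0.
\end{equation}
The following lemma is a local form of the familiar convexity of mean values of plurisubharmonic functions in tubes.

\begin{lemma}\label{lem:psh}
    Let $\mathcal U$ be a family of nonpositive plurisubharmonic functions on a domain $O \subset \bbC^d$ such that $\inf_{u \in \mathcal U} \sup_S u > -\infty$ for some compact $S \subset O$. Let $D \subset O \cap \bbR^d$ be compact. Then there are $\rho \in (0,1)$ and $M$ such that
    \begin{equation}\label{eq:L1}
        \int_D \abs{u(\xi + \rmi y)} \dd \xi \leq M, \qquad u \in \mathcal U, \ \abs{y} \leq \rho.
    \end{equation}
    For real $\psi \in C_c^\infty(\operatorname{int} D)$, the function $U_\psi(y) := \int u(\xi + \rmi y) \psi(\xi) \dd \xi$ is $C$-Lipschitz on $\{\abs{y} \leq \rho/2\}$. If $\psi \geq 0$, then $U_\psi(y) + C\abs{y}^2$ is convex on $\{\abs{y} < \rho\}$. Here, $C$ depends on $\psi$ but not on $u \in \mathcal U$.
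\end{lemma}

\begin{proof}
    By the first fact above, $\mathcal U$ is bounded in $L^1_{\mathrm{loc}}(O)$. Fix $a \in D$ and a small $\rho > 0$. For each $u \in \mathcal U$, there is then a point $z^* \in a + ([-\rho,\rho] + \rmi[2\rho,3\rho])^d$ with $u(z^*) \geq -C$. Given $\abs{y} \leq \rho$, apply the Poisson inequality in each variable on the rectangles $a_j + (-2\rho,2\rho) + \rmi(y_j,y_j+5\rho)$. The harmonic measure seen from $z_j^*$ has a density bounded below on the middle half of the lower side. As $u \leq 0$, we obtain
    \[
        -C \leq u(z^*) \leq c \int_{a + [-\rho,\rho]^d} u(\xi + \rmi y) \dd \xi.
    \]
    A finite cover of $D$ gives \eqref{eq:L1}.

    Let $\psi \geq 0$ and let $e \in \bbR^d$ be a unit vector. If $u$ is smooth, then the sum of its second derivatives in the directions $e$ and $\rmi e$ is nonnegative. Integration by parts gives
    \[
        \partial_e^2 U_\psi(y) \geq - \int u(\xi + \rmi y) \, \partial_e^2 \psi(\xi) \dd \xi \geq -C.
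    \]
    In general, we apply this to the standard regularisations of $u$ and use monotone convergence. This proves the convexity. A bounded convex function is Lipschitz on smaller balls, and every real $\psi$ is a difference of two nonnegative test functions, so the Lipschitz bound follows.
\end{proof}

\subsection{Bessel functions}

For integers $n \geq 0$, the modified Bessel function $I_n(t) := \sum_{m \geq 0} \frac{(t/2)^{2m+n}}{m!\,(m+n)!}$ satisfies
\begin{equation}\label{eq:bessel}
    I_n(ar) \cos n\vartheta = \frac{1}{2\pi} \int_0^{2\pi} \rme^{ar\cos(\vartheta - \varphi)} \cos n\varphi \dd \varphi.
\end{equation}
In polar coordinates $(r,\vartheta)$ on $\bbR^2$, this is the Laplace transform of a measure of total variation at most one on the circle of radius $a/(2\pi)$.

\begin{lemma}\label{lem:bessel}
    We have $0 < I_n(t) \leq \rme^t$ for $t > 0$, and $I_n(t) \geq (25t)^{-1} \rme^{t - 10n^2/t}$ for $1 \leq n \leq t$.
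\end{lemma}

\begin{proof}
    The upper bound follows from \eqref{eq:bessel}. Put $b := t/2$. From $m! \leq \rme \sqrt{m} \, (m/\rme)^m$ and $\log(b/m) \geq 1 - m/b$, we get
    \[
        \frac{b^m}{m!} \geq \frac{1}{\rme \sqrt m} \exp\left( b - \frac{(m-b)^2}{b} \right), \qquad m \geq 1.
    \]
    Keep only the term $m = \lceil b \rceil$ of the series, and use that $m + n \leq 3t$ and $(m-b)^2 + (m+n-b)^2 \leq 5n^2$.
\end{proof}

\section{Main results}\label{sec:main}

We can now state the packing estimate. Its first term corresponds to zeros that cross the rays from the origin, and its second term to zeros that run along them.

\begin{theorem}[Main result]\label{thm:main}
    Let $d \geq 2$, let $\Gamma \subset \bbR^d$ be an open convex cone and let $\Gamma'$ be a closed cone with $\Gamma' \setminus \{0\} \subset \Gamma$. Let $F \not\equiv 0$ be bounded and holomorphic in $T_\Gamma$, and let $Z$ be the set of its zeros in $\Gamma' \setminus \{0\}$. Then there is a nonnegative square-summable sequence $(s_k)$ such that
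    \begin{equation}\label{eq:main}
        q_k(Z;h,L) \leq s_k^2 + s_k \frac{h}{L}
    \end{equation}
    for all large $k$ and all admissible $(h,L)$. The same holds for the set of all real zeros of $\calL\mu$ if $\mu$ is a nonzero compactly supported measure.
\end{theorem}

\begin{proof}
    We may multiply $(s_k)$ by a constant and add finitely many such sequences. By compactness, it therefore suffices to prove \eqref{eq:main} up to a constant factor, and only for the zeros whose direction is close to a given unit vector $e \in \Gamma$. This also covers the last assertion: we have $\abs{\calL\mu(z)} \leq C\rme^{A\abs{\Re z}}$ for some $A$, so $\rme^{-2A e \cdot z} \calL\mu(z)$ is bounded in the tube over $\{x : x \cdot e > \abs{x}/2\}$. After a rotation and a normalisation, $e = e_1$ and $\abs{F} \leq 1$.

    \medskip\noindent\emph{Step 1: choice of $s_k$.} For $R \geq 1$, $\tau \in \bbC$ and $\theta \in \bbC^{d-1}$ with $\tau(1,\theta) \in T_\Gamma$, put
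    \[
        u_R(\tau,\theta) := \frac1R \log \abs{F(R\tau(1,\theta))} \leq 0.
    \]
    We write $(\tau,\theta) = \xi + \rmi y$ with $\xi = (\xi_1,\xi')$ and $y = (y_1,y')$. Fix $\epsilon \in (0,1)$ so small that $u_R$ is defined, and hence plurisubharmonic, on
    \[
        O := \{ 1/8 < \xi_1 < 8, \ \abs{\xi'} < 5\epsilon, \ \abs{y} < \epsilon \}.
    \]
    Let $D := \{1/6 \leq \xi_1 \leq 5, \ \abs{\xi'} \leq 4\epsilon\}$. For almost every $\xi \in D$, Lemma~\ref{lem:ray} applies to $\Phi_\xi(\sigma) := F(\sigma \xi_1 (1,\xi'))$, and we denote the resulting functions by $E_\xi$ and $\nu_\xi$. Applied to one such $\xi$ with $\xi_1 \in [1,2]$, its first inequality bounds the supremum of $u_R$ over $[1,4] \times \{\xi'\}$ from below, uniformly in $R$. Hence Lemma~\ref{lem:psh} applies to the family $(u_R)_{R \geq 1}$ and provides $\rho$ and $M$. Set
    \[
        \eta(R) := \frac1R \int_D \bigl( E_\xi(R) + \nu_\xi(R) \bigr) \dd \xi.
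    \]
    By Lemma~\ref{lem:ray},
    \[
        \int_1^\infty \eta(R) \frac{\dd R}{R} \leq C \int_D \abs{u_1(\xi)} \dd \xi \leq CM.
    \]
    We can thus choose $R_k \in [2^k,2^{k+1}]$ with $\sum \eta(R_k) < \infty$, and we define
    \[
        s_k^2 := \eta(R_k) + 2^{-k/2}.
    \]
    From now on, $k$ is large, $R = R_k$, $s = s_k$ and $u = u_R$. In particular, $s$ is small. No constant will depend on $k$, $h$ or $L$.

    Fix a smooth function $0 \leq \psi \leq 1$ which equals one on $\{1/4 \leq \xi_1 \leq 3, \ \abs{\xi'} \leq 2\epsilon\}$ and has compact support in $\{1/5 < \xi_1 < 4, \ \abs{\xi'} < 3\epsilon\}$.

    \medskip\noindent\emph{Step 2: growth in the angular directions.} We show that
    \begin{equation}\label{eq:growth}
        U_\psi(0,y') \leq U_\psi(0,0) + Cs^2, \qquad \abs{y'} = s.
    \end{equation}
    Lemma~\ref{lem:ray} controls $F$ only on the cone $\bbC \cdot \bbR^d$, whose special role for Laplace transforms is well known \cite{HS}. We leave this cone along pieces of the classical analytic discs attached to it.

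    Let $T := \epsilon/s \geq 2$ and $\xi \in \operatorname{supp} \psi$. On the half-disc $\{\abs{t} \leq T, \ \Im t \geq 0\}$, consider
    \[
        w(t) := u\left( \frac{2\xi_1}{1-\rmi t}, \ \xi' + t y' \right).
    \]
    A direct computation gives
    \[
        \Re \left[ \frac{2\xi_1}{1-\rmi t} (1, \xi' + ty') \right] = \frac{2\xi_1(1+\Im t)}{\abs{1-\rmi t}^2} \left( 1, \ \xi' + \frac{\Re t}{1+\Im t} \, y' \right) \in \Gamma.
    \]
    So $w$ is defined, nonpositive and subharmonic (or identically $-\infty$) near the half-disc, and $w(\rmi) = u(\xi_1,\xi'+\rmi y')$. The Green function of the half-disc with pole at $\rmi$ is $\log\abs{\frac{t+\rmi}{t-\rmi}} - \log\bigl\lvert\frac{t+\rmi T^2}{t-\rmi T^2}\bigr\rvert$. The harmonic measure on the diameter therefore has the density
    \[
        p_T(t) = \frac1\pi \left( \frac{1}{1+t^2} - \frac{T^2}{T^4+t^2} \right).
    \]
    Put $\xi_t := (\xi_1,\xi'+ty') \in D$ and $\kappa(t) := 2p_T(t)/(1+t^2)$ for $t \in [-T,T]$. We drop the nonpositive contribution of the semicircle and use the definition of $E$ to get
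    \[
        w(\rmi) \leq \int_{-T}^T p_T(t) w(t) \dd t \leq \int_{-T}^T \left( \kappa(t) u(\xi_t) + p_T(t) \frac{E_{\xi_t}(R)}{R} \right) \dd t
    \]
    for almost every $\xi$. Integration against $\psi$ yields
    \begin{equation}\label{eq:averaged}
        U_\psi(0,y') \leq \int_D u(\xi) \left( \int_{-T}^T \kappa(t) \psi(\xi_1,\xi'-ty') \dd t \right) \dd \xi + \eta(R).
    \end{equation}
    The function $2/(\pi(1+t^2)^2)$ has integral one and second moment one over $\bbR$. Comparing the even function $\kappa$ with it, we find
    \[
        0 \leq 1 - \int_{-T}^T \kappa \dd t \leq \frac{3}{T^2}, \qquad \int_{-T}^T t\kappa \dd t = 0, \qquad \int_{-T}^T t^2 \kappa \dd t \leq 1.
    \]
    By Taylor's formula, the inner integral in \eqref{eq:averaged} differs from $\psi(\xi)$ by at most $Cs^2$. Together with \eqref{eq:L1} and $\eta(R) \leq s^2$, this proves \eqref{eq:growth}.

    The function $V(y) := U_\psi(y) + C\abs{y}^2$ is convex and Lipschitz by Lemma~\ref{lem:psh}. The Lipschitz bound and \eqref{eq:growth} give $V(y_1,y') \leq V(y_1,0) + Cs^2$ for $\abs{y_1} \leq 2s^2$ and $\abs{y'} = s$. By convexity, $V(y_1,y') - V(y_1,0) \leq Cs\abs{y'}$ for $\abs{y'} \leq s$. The matching lower bound follows from $V(y_1,y') + V(y_1,-y') \geq 2V(y_1,0)$. Hence
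    \begin{equation}\label{eq:lipschitz}
        \abs{U_\psi(y_1,y') - U_\psi(y_1,0)} \leq Cs\abs{y'}, \qquad \abs{y_1} \leq 2s^2, \ \abs{y'} \leq s.
    \end{equation}

    \medskip\noindent\emph{Step 3: the mass of the zero set near $\bbR^d$.} Let $0 < h_0 \leq L_0 \leq s^2$ and
    \[
        N_0 := \{ \xi + \rmi y : \psi(\xi) = 1, \ \abs{y_1} \leq L_0, \ \abs{y'} \leq h_0 \}.
    \]
    The partial Laplacians $\Delta_\theta u$ and $\Delta_\tau u$ are positive measures. We claim that
    \begin{equation}\label{eq:mass}
        \int_{N_0} \Delta_\theta u \leq C s L_0 h_0^{d-2}, \qquad \int_{N_0} \Delta_\tau u \leq C s^2 h_0^{d-1}.
    \end{equation}
    Fix $\beta \in C_c^\infty((-2,2))$ with $0 \leq \beta \leq 1$ and $\beta = 1$ on $[-1,1]$, and let $\chi(y') := \beta(\abs{y'}/h_0)$. Testing $\Delta_\theta u$ against $\psi(\xi) \beta(y_1/L_0) \chi(y')$ gives
    \[
        \int_{N_0} \Delta_\theta u \leq \int \beta(y_1/L_0) \Bigl( U_{\Delta_{\xi'}\psi}(y) \chi(y') + U_\psi(y) \Delta \chi(y') \Bigr) \dd y.
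    \]
    The first term is at most $C L_0 h_0^{d-1}$ by \eqref{eq:L1}. As $\int \Delta\chi = 0$, we may replace $U_\psi(y)$ by $U_\psi(y) - U_\psi(y_1,0)$ in the second term, which is then at most $CsL_0h_0^{d-2}$ by \eqref{eq:lipschitz}. Since $h_0 \leq s$, the first bound follows.

    For the second bound, we test $\Delta_\tau u$ against $\psi(\xi) \beta(8y_1/\rho) \chi(y')$. This gives $\int_{N_0} \Delta_\tau u \leq \int \Psi(y') \chi(y') \dd y'$, where
    \[
        \Psi(y') := \iint u(\xi + \rmi y) \, (\partial_{\xi_1}^2 + \partial_{y_1}^2) \bigl[ \psi(\xi) \beta(8y_1/\rho) \bigr] \dd \xi \dd y_1.
    \]
    By Lemma~\ref{lem:psh}, applied to $\psi$ and $\partial_{\xi_1}^2\psi$, we have $\Psi \leq \Psi(0) + Ch_0$ on the support of $\chi$. For almost every real $\xi'$, the measure $\Delta_\tau u(\cdot,\xi')$ is $2\pi/R$ times the counting measure of the zeros of $\tau \mapsto F(R\tau(1,\xi'))$. The zeros that contribute to $\Psi(0)$ satisfy $1/5 < \Re \tau < 4$ and $\abs{\Im \tau} < 1$. For each $\xi_1 \in [1,2]$, they give zeros $R\tau/\xi_1$ of $\Phi_\xi$ that are counted by $\nu_\xi(R)$. Thus $\Psi(0) \leq 2\pi\eta(R) \leq 2\pi s^2$, and \eqref{eq:mass} is proved.

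    \medskip\noindent\emph{Step 4: counting.} Let $(h,L)$ be admissible. Consider $P$ zeros in $A_k$ which are $(h,L)$-separated and have the form $x = R\xi_1(1,\xi')$ with $\xi_1 > 0$ and $\abs{\xi'} < \epsilon$. Then $1/3 \leq \xi_1 \leq 2$. Put $h_0 := c_0h/R$ and $L_0 := c_0L/R$ with a small constant $c_0 \leq 1$, so that $h_0 \leq L_0 \leq 2^{-k/2} \leq s^2$. To each of these zeros, we attach the ellipsoid
    \[
        \left\{ (\tau,\theta) : \frac{\abs{\tau - \xi_1}^2}{L_0^2} + \frac{\abs{\theta - \xi'}^2}{h_0^2} < 1 \right\} \subset N_0.
    \]
    On $D$, the quantity $\abs{x}/R$ is a Lipschitz function of $\xi$, and $x/\abs{x}$ is a Lipschitz function of $\xi'$ alone. As $h \leq L$, the ellipsoids are therefore disjoint if $c_0$ is small enough.

    By \eqref{eq:lelong} and an affine change of variables, the measure $L_0^2 \Delta_\tau u + h_0^2 \Delta_\theta u$ has mass at least $c_d L_0^2 h_0^{2d-2}/R$ on each ellipsoid. We sum and use \eqref{eq:mass} to obtain
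    \[
        \frac{P L_0^2 h_0^{2d-2}}{R} \leq C \left( s^2 L_0^2 h_0^{d-1} + s L_0 h_0^{d} \right).
    \]
    This says that $R^{-d} h^{d-1} P \leq C(s^2 + sh/L)$, as required.
\end{proof}

For an arbitrary set $X \subset \bbR^d$, we now define
\[
    \delta_k(X) := \sup_{(h,L) \text{ admissible}} \min \left\{ 1, \ q_k(X;h,L), \ \left( \frac{L}{h} \, q_k(X;h,L) \right)^2 \right\}.
\]

\begin{theorem}[Zalik's theorem in several variables]\label{thm:general}
    Let $d \geq 2$ and let $X \subset \bbR^d$ satisfy $\sum_k \delta_k(X) = \infty$. Then $X$ is a Zalik set. If, in addition, $X$ lies in a closed cone contained in $(0,\infty)^d \cup \{0\}$, then the monomials $t_1^{x_1} \cdots t_d^{x_d}$, $x \in X$, are complete in $L^p([0,1]^d)$ for $1 \leq p < \infty$.
\end{theorem}

\begin{proof}
    Inequality \eqref{eq:main} implies that $q_k \leq 2s_k^2$ or $(L/h)q_k \leq 2s_k$. Every subset of a zero set as in Theorem~\ref{thm:main} thus has $\delta_k \leq 4s_k^2$ for large $k$, and $X$ is not such a subset. This proves the first assertion. If a nonzero $g$ in the dual of $L^p([0,1]^d)$ annihilated the monomials, then $F(z) := \int t_1^{z_1} \cdots t_d^{z_d} g(t) \dd t$ would be bounded and holomorphic in the tube over $(0,\infty)^d$ and would vanish on $X \setminus \{0\}$. By the Weierstrass approximation theorem, $F \not\equiv 0$, which is a contradiction.
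\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
    We check that $\sum \delta_k(X) = \infty$ in each case. Let $b_k$ be $2^{-kd}$ times the number of points of $X \cap A_k$.

    Under item~1, take $h = L$ equal to a third of a lower bound for the distances in $X$. Then $q_k = h^{d-1}b_k$ is bounded, so that $\delta_k \geq cb_k^2$ for large $k$. Moreover,
    \[
        2^{-kd} n_X(2^k) \leq C2^{-kd} + \sum_{j \leq k} 2^{-(k-j)d} b_j.
    \]
    If $(b_k)$ were square-summable, then so would be the left-hand side, by Young's inequality. This contradicts the hypothesis.

    Under item~2, take $h = L = \ell(2^{k+1})$. Then $\sum_k h^{-2} = \infty$, and this remains true when we discard those $k$ for which $h > 2^{k/2}$. For the remaining large $k$, choose $c(2^k/h)^d$ points of $A_k$ at distance at least $7h$ from each other and from the boundary. Each of them is within $2h$ of a point of $X$, and these points of $X$ are $(h,h)$-separated. Hence $q_k \geq c/h$ and $\delta_k \geq c/h^2$.

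    Under item~3, let $2h \leq 2$ be a positive lower bound for the distances between the segments, and let $L = k/2$. If $x,\tilde x \in X \cap A_k$ satisfy $\abs{x} \leq \abs{\tilde x} < \abs{x} + L$, then $\abs{\tilde x}x/\abs{x}$ lies on the segment of $x$. It follows that $X \cap A_k$ is $(h,L)$-separated. So $q_k = h^{d-1}b_k$ for large $k$, and $\sum q_k = \infty$. Finally, $\delta_k \geq \min\{1,q_k\}$ unless $q_k < 4/k^2$.
\end{proof}

Next, we show that Theorem~\ref{thm:main} cannot be improved, apart from constants and the trivial bound $q_k \leq C/L$.

\begin{theorem}[Sharpness of the main result]\label{thm:sharp}
    Let $d \geq 2$, let $(s_k)$ be a positive square-summable sequence and let $Q \subset \bbR^d$ be an open ball. There is a nonzero $f \in C_c^\infty(Q)$ such that the real zero set $Z$ of $\calL f$ has the following properties for all large $k$:
    \begin{enumerate}
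        \item $q_k(Z;h,L) \geq c \min\{ s_k^2 + s_kh/L, \ 1/L \}$ for all admissible $(h,L)$, where $c$ depends only on $d$;
        \item $\dist(x,Z) \leq 2/s_k$ whenever $2^k \leq \abs{(x_1,x_2)} \leq 2^{k+1}$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    We may assume that $s_k \geq 1/k$. Fix a small $\epsilon \in (0,1)$. We construct one factor of $\calL f$ for each term in \eqref{eq:main}.

    \medskip\noindent\emph{Step 1: zeros along the rays.} For $j \geq 1$, put
    \[
        r_j := \min\{ 2^{k-1} : k \geq 1, \ 2\pi s_k2^k > 3^{j-1} \}, \qquad \gamma_j := 3^j/r_j.
    \]
    The sequence $(r_j)$ is nondecreasing. The sum of $\gamma_j^2$ over those $j$ with $r_j = 2^{k-1}$ is a geometric sum bounded by $Cs_k^2$, so $\sum \gamma_j^2 < \infty$. For a large $j_0$ and $j \geq j_0$, define
    \[
        a_j := \epsilon + \sum_{j_0 < l \leq j} \left( \frac{10\gamma_l^2}{\epsilon} + \frac{1}{l^2} \right) \leq 2\epsilon, \qquad \lambda_j(r) := 2^{-j} I_{3^j}(a_jr).
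    \]
    Let $j > j_0$ and $r \geq r_j$. Then $3^j \leq \gamma_jr \leq \epsilon r$, and Lemma~\ref{lem:bessel} gives
    \[
        \frac{\lambda_j(r)}{\lambda_{j-1}(r)} \geq \frac{1}{100r} \exp\left( (a_j - a_{j-1})r - \frac{10\gamma_j^2r}{\epsilon} \right) = \frac{\rme^{r/j^2}}{100r} \geq 3,
    \]
    provided that $j_0$ is large enough. Consequently, $\sum_{j_0 \leq l < j} \lambda_l(r) \leq \lambda_j(r)/2$ for $r \geq r_j$.

    Let $(r,\vartheta)$ be the polar coordinates of $(x_1,x_2)$ and set
    \[
        F_1(x) := \sum_{l \geq j_0} \lambda_l(r) \cos(3^l\vartheta).
    \]
    By \eqref{eq:bessel}, $F_1$ is the Laplace transform of a measure supported in $\{\abs{t} \leq \epsilon\}$. At the angle $\vartheta = \pi m 3^{-j}$, $m \in \bbZ$, all terms with $l \geq j$ have the sign $(-1)^m$. Hence so has $F_1$ whenever $r \geq r_j$.

    For large $k$, choose $j$ with $3^{j-1} < 2\pi s_k2^k \leq 3^j$, so that $r_j \leq 2^{k-1}$. On a circle on which $x_3,\dots,x_d$ are fixed and $r \in [2^{k-1},2^{k+1}]$, every closed arc of angle $2\pi3^{-j}$ then contains a zero of $F_1$. Such an arc has length at most $2/s_k$, which gives item~2. It also shows that each such circle carries at least $c2^k\min\{s_k,1/h\}$ zeros at mutual distances at least $2h$.

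    Now consider the spheres in $A_k$ with radii in $2^k + L\bbZ$, of which there are at least $2^k/L$. On each of them, take the circles with $(x_3,\dots,x_d) \in 2h\bbZ^{d-2}$ of norm at most $2^{k-1}$. The zeros selected on all these circles are $(h,L)$-separated. The real zero set of $F_1$ therefore has
    \[
        q_k \geq c \, 2^{-kd}h^{d-1} \cdot \frac{2^k}{L} \left( \frac{2^k}{h} \right)^{d-2} 2^k \min\left\{ s_k, \frac1h \right\} = c \min\left\{ \frac{s_kh}{L}, \frac1L \right\}.
    \]

    \medskip\noindent\emph{Step 2: zeros across the rays.} Divide each interval $[2^k,2^{k+1})$ into $\lceil s_k^22^k \rceil$ equal parts and take their left endpoints as radii. The reciprocals of these radii are summable. Theorem~\ref{thm:zalik} provides a nonzero measure on $[-\epsilon,\epsilon]$ whose Laplace transform $\Phi$ vanishes at all of them. The function
    \[
        F_2(z) := \Phi(\sqrt{z \cdot z}) \, \Phi(-\sqrt{z \cdot z})
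    \]
    is entire. Since $\abs{\Re\sqrt{z \cdot z}} \leq \abs{\Re z}$, it is bounded by $C\rme^{4\pi\epsilon\abs{\Re z}}$. By the Paley--Wiener--Schwartz theorem, it is the Laplace transform of a nonzero distribution supported in $\{\abs{t} \leq 2\epsilon\}$.

    In $A_k$, the function $F_2$ vanishes on at least $c2^k\min\{s_k^2,1/L\}$ spheres whose radii differ by at least $L$. Each of them contains $c(2^k/h)^{d-1}$ points at mutual distances at least $2h$. The real zero set of $F_2$ therefore has $q_k \geq c\min\{s_k^2,1/L\}$.

    Finally, let $f$ be the convolution of the two distributions with a smooth bump function supported near the centre of $Q$. For small $\epsilon$, it belongs to $C_c^\infty(Q)$, and $\calL f$ is a nonzero entire multiple of $F_1F_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
    Let $m$ be the cardinality of $\Omega$. Apply Theorem~\ref{thm:sharp} to the ball $m^{-1}Q$ and the square-summable sequence
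    \[
        s_k := \frac{8}{\ell(2^k)} + C_1 2^{-kd} N(2^{k+3}),
    \]
    where $C_1$ is a large constant depending on $d$. Call the resulting function $f_0$, and let $X$ be a maximal subset of $Z$ with mutual distances at least one.

    If $r$ is large and $2^{k+2} \leq r < 2^{k+3}$, then item~1 with $h = L = 1$ gives
    \[
        n_X(r) \geq 3^{-d}P_k(Z;1,1) \geq c2^{kd}s_k \geq N(r).
    \]
    Item~2 gives $\dist(x,X) \leq C + \ell(\abs{x})/4$ for all $x$ of large norm. This is eventually at most $\ell(\abs{x})$, because $\ell(r) \to \infty$.

    Let $f\phi$ be the convolution of the $m$ functions $\rme^{2\pi\rmi\omega \cdot t}f_0(t)$, $\omega \in \Omega$. Then $f \in C_c^\infty(Q)$ and $\calL(f\phi)(z) = \prod_{\omega \in \Omega} \calL f_0(z + \rmi\omega) \not\equiv 0$. By \eqref{eq:gabor}, $\calG f$ vanishes on $X \times \Omega$.
\end{proof}

We close with the application to phase retrieval. Turning equal magnitudes on parallel lines into periodicity is an argument from \cite{W3}, and the counterexample is of the type found in \cite{AW,GL2}.

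\begin{proof}[Proof of Theorem~\ref{thm:phase}]
    Both items are trivial if $K$ is a null set, so we assume that it is not. Let $\Lambda$ be the group generated by $2(\Omega - \Omega)$ and let $H := \{a \in \bbR^d : a \cdot \Lambda \subset \bbZ\}$.

    Assume item~2 and let $\abs{\calG f} = \abs{\calG g}$ on $X \times \Omega$. Put $F := \calL(f\phi)$ and $G := \calL(g\phi)$, and write $F^*(z) := \overline{F(\bar z)}$. For $\omega \in \Omega$, the function
    \[
        F(z - \rmi\omega)F^*(z + \rmi\omega) - G(z - \rmi\omega)G^*(z + \rmi\omega)
    \]
    is the Laplace transform of an integrable function supported in $K + K$. It vanishes on $X$ by \eqref{eq:gabor}, and hence everywhere. In particular, $f = 0$ if and only if $g = 0$, and we may suppose that both are nonzero.

    The meromorphic function $W := F/G$ then satisfies $W(z - 2\rmi\omega) = 1/W^*(z)$ for all $\omega \in \Omega$. It is thus invariant under translations by $\rmi\Lambda$. Choose $z_0$ with $G(z_0) \neq 0$. Since $F - W(z_0)G$ vanishes on $z_0 + \rmi\Lambda$, the Fourier transform of
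    \[
        w(t) := \rme^{2\pi t \cdot z_0} \phi(t) \bigl( f(t) - W(z_0)g(t) \bigr) \in L^1(K)
    \]
    vanishes on the closure of $\Lambda$, which is the annihilator of $H$.

    The set $K \cap (K+a)$ has positive measure for all small $a$, so item~2 forces $H$ to be discrete. The periodisation $\sum_{a \in H} w(\cdot + a)$ is integrable on $\bbR^d/H$, and it is zero because its Fourier transform is. By item~2, its summands are supported on essentially disjoint sets. Hence $w = 0$, that is, $f = W(z_0)g$. The identity $W(z - 2\rmi\omega)W^*(z) = 1$ now gives $\abs{W(z_0)} = 1$.

    Conversely, suppose that $A := K \cap (K-a)$ has positive measure for some nonzero $a \in H$. Fix $\omega_0 \in \Omega$ and define $f_\pm \in L^\infty(K)$ by
    \[
        f_\pm\phi := \mathbf 1_A \pm \rmi \rme^{2\pi\rmi a \cdot \omega_0} \mathbf 1_{A+a}.
    \]
    Then $\calL(f_\pm\phi)(z) = (1 \pm \rmi\rme^{2\pi a \cdot (z + \rmi\omega_0)}) \calL\mathbf 1_A(z)$. The exponential is real at $z = x - \rmi\omega$ for all $x \in \bbR^d$ and $\omega \in \Omega$, so $\abs{\calG f_+} = \abs{\calG f_-}$ on $\bbR^d \times \Omega$. The quotient of the two Laplace transforms is not constant, and item~1 fails.
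\end{proof}

\end{document}
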